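# Distance-Proportional Caching Is Order-Optimal on Every Topology, Given Common Popularity and a Constant Factor of Extra Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws for information-centric networks usually assume a special topology, together with either an offline placement or independent caches. We analyze the exact dynamics of a simple rule without these assumptions. A node fetches each content from its nearest copy, keeps it with probability proportional to the distance it travelled, and evicts in FIFO order or at random. We assume symmetric distances, equal content sizes, equal cache sizes, and Poisson requests with the same rate and popularity distribution at all nodes. On every topology and for every popularity distribution, the average latency is within an absolute constant of the optimum for caches smaller by an absolute constant factor. The optimum is over all non-anticipating unicast policies that do not code across contents. The bound holds from any initial state, up to a start-up term independent of the catalog size. When link lengths are set by backlogs, the same rule sustains a constant fraction of the throughput capacity, with the same memory factor. Among admission probabilities that depend only on distance, only those proportional to distance up to constants have this latency guarantee.

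## I. Introduction

In an information-centric network (ICN), any node that holds a content can answer a request for it. Copies are created by requests and disappear when their space is needed. Latency and throughput therefore depend on a placement that the network produces by itself.

Azimdoost, Westphal and Sadjadpour [1] expressed both quantities, on grids and random geometric networks, through the probability that a cache holds a content. Their analysis keeps the catalog fixed and treats different caches as independent. They left for future work the design of a caching and downloading scheme with a better capacity order. Their work raises three questions.

1. Can request-driven caches, with no popularity estimates and no coordinated placement, reach the best possible order of latency on an arbitrary topology?
2. Can they reach the order of the throughput capacity?
3. Which admission policies have such a guarantee?

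We answer these questions in three theorems. As in [1], all nodes share one popularity distribution, but here the topology, the catalog and the server locations are arbitrary. We assume symmetric distances and equal cache and content sizes. We compare against the best non-anticipating unicast policy that does not code across contents and has a constant fraction of the memory.

The scheme is edge caching with nearest-copy discovery, as in [1], with FIFO or random eviction in place of timers. The requester keeps a content with probability proportional to the distance from which it came. Theorem 1 bounds its latency by an absolute constant times the optimum. Theorem 2 gives the corresponding throughput guarantee when distances reflect backlogs. Theorem 3 shows that proportionality is necessary for the latency guarantee. The constants are large, and we have not optimized them.

The difficulty is feedback. The lifetime of a copy depends on the misses at its node, and those depend on the copies elsewhere. One admission may evict a needed content and start a run of admissions that flushes the newcomer. We therefore bound how fast a node replaces its contents from the *worst* initial state. This bound is useful only at some nodes. A geometric lemma, valid in every metric space, shows that enough such nodes lie near every ball.

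Section II reviews earlier work, and Section III gives the model. Section IV states and proves the theorems. Section V discusses examples and the need for the main hypotheses, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

Capacity scaling for wireless networks began with Gupta and Kumar [2]. Gitzenis, Paschos and Tassiulas [3] found order-optimal static placements on the grid, and random networks are treated in [4], [5]. These placements are chosen offline for a specific geometry.

For general metrics and known demand, Baev, Rajaraman and Swamy [6] gave a centralized constant-factor approximation. Our benchmark is the natural linear relaxation of their problem. Ioannidis and Yeh [7], [8] gave distributed adaptive algorithms that keep a variable for each content at each node. These attain a $1-1/e$ fraction of the optimal *caching gain*, the cost saved relative to having no caches. Such a guarantee does not bound the ratio of the remaining cost to the optimum, and [8] asks for guarantees on the cost itself. Theorem 1 gives one for symmetric distances and common popularity, with extra memory. The algorithms of [7], [8] need none of these three restrictions. It is also shown in [7] that ignoring retrieval costs can be arbitrarily bad, and the negative half of Theorem 3 adapts that example.

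Comparison with a smaller cache goes back to Sleator and Tarjan [9]. For adversarial requests, Awerbuch, Bartal and Fiat [10] obtain polylogarithmic factors in both traffic and memory. On hierarchies, Li et al. [11] obtain a constant cost factor with a memory factor linear in the depth. They also show that both factors cannot be constant against a clairvoyant competitor.

The admission rule itself is not new. It is Meyerson's rule for online facility location [12], where facilities are never closed and do not compete for space. Cost-dependent and latency-dependent random admission were proposed for caches in [13], [14]. Cohen and Shenker [15] showed by a balance argument that replication in proportion to search cost gives the optimal allocation for random search. Jin and Wang [16] studied the analogous allocation in meshes. Neglia et al. [17] show that a related policy is asymptotically optimal in small-cell networks, under approximations of the cache dynamics. We know of no earlier constant-factor cost bound for the exact dynamics of finite FIFO or random-replacement caches on arbitrary topologies.

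The proofs borrow three standard ideas: filtering a fractional solution [18], maximal inequalities with enlarged balls in non-doubling spaces [19], and quadratic drift [20]. We prove the versions we use.

## III. Preliminaries

### A. Network Model

There is a set $V$ of $n$ nodes, each with a cache for $C\ge1$ contents. There are $m$ contents of equal size. Content $k$ is permanently held by a nonempty finite set $O_k$ of servers. Nodes and servers lie in a space with a symmetric distance $d$ that satisfies the triangle inequality. An example is hop count in any connected undirected graph. Write
$$B(x,r)=\{y\in V:d(x,y)\le r\},$$
and let $\Delta>0$ be an upper bound on all $d(x,O_k)$.

Each node requests content $k$ according to an independent Poisson process of rate $\lambda\alpha_k$, where $\sum_k\alpha_k=1$. We neglect control packets, as [1] does. A download updates the cache at the instant of the request.

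To study throughput, we place the nodes and servers in a finite connected undirected graph with finitely many *resources*. Sending one content over link $l$, in either direction, takes $b_{il}\ge0$ seconds of resource $i$. In a wired network the resources are the links. The two wireless models of [1] fit this description up to their constant reuse factors, with links as resources on the grid and cells as resources in the random network.

### B. Content Discovery and Caching Algorithm

Let $h_k(x)$ be the current distance from $x$ to the nearest cache or server holding $k$. A request is served from that copy, found for example by expanding ring search, along a shortest path.

The requester then *admits* the content with probability $\varphi(h_k(x))$, where $\varphi(0)=0$. If its cache is full, it evicts either the earliest admitted content (FIFO) or a uniformly random one. No other cache changes. The *proportional rule* is
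$$\varphi(h)=h/\Delta.$$
The rule creates no data traffic beyond the downloads themselves.

For throughput we use *backlog lengths*. Let $\Delta$ be the number of vertices of the graph times $\max_{i,l}b_{il}$, and divide time into epochs of length $T_0=nC\Delta$. Resource $i$ has a backlog $Q_i$, initially zero. During an epoch, link $l$ has length
$$\sum_i\pi_i b_{il},\qquad \pi_i=\frac{Q_i+1}{\sum_j(Q_j+1)},$$
and $d$ is the resulting shortest-path distance. If the epoch's downloads require $A_i$ seconds of resource $i$, its backlog at the end of the epoch becomes $(Q_i+A_i-T_0)_+$.

### C. Optimal Content Distribution

A *plan with memory $c$* consists of nonnegative numbers satisfying
$$f_{kx0}+\sum_{y\in V}f_{kxy}=1,\qquad f_{kxy}\le g_{ky},\qquad \sum_k g_{ky}\le c. \tag{1}$$
Here $g_{ky}$ is the amount of content $k$ stored at $y$. The fraction of $x$'s demand for $k$ supplied by $y$ is $f_{kxy}$, and the fraction supplied by servers is $f_{kx0}$. The number $c$ need not be an integer.

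Every non-anticipating policy with caches of size $c$ that stores contents, or parts of contents, yields a plan. Take $g$ to be its expected time-average storage and $f$ its expected service fractions. The constraint $f_{kxy}\le g_{ky}$ holds because Poisson requests see time averages. The policy may know the popularities and rearrange its caches at no cost. Multicast delivery and coding across different contents are outside this comparison.

### D. Performance Indices

*1) Total traffic and average latency.* Let $D(T)$ be the total distance travelled by the downloads requested in $[0,T]$. The average latency is $\mathbb E D(T)/(\lambda nT)$. By Section III-C, every policy with memory $c$ has average latency at least
$$L^*(c)=\min_{\text{plans}}\frac1n\sum_{x,k}\alpha_k\Big(f_{kx0}\,d(x,O_k)+\sum_y f_{kxy}\,d(x,y)\Big).$$

*2) Throughput capacity.* A request rate $\gamma$ is *feasible with memory $c$* if, for some plan, the flows $\gamma\alpha_kf_{kxy}$ and $\gamma\alpha_kf_{kx0}$ can be routed using each resource for at most one second per second. The capacity $\gamma^*(c)$ is the supremum of these rates. By the same averaging, it bounds the throughput of all the policies in Section III-C.

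## IV. Theorem Statements and Proofs

All three theorems concern the model of Section III and hold for both eviction policies.

**Theorem 1.** *Suppose that $qh\le\varphi(h)\le\sigma qh$ for $0\le h\le\Delta$, where $q>0$ and $\sigma\ge1$. For every network, popularity distribution, initial cache state and $T>0$,*
$$\mathbb E D(T)\le 780\,\lambda nT\,L^*\!\big(2^{-18}C/\sigma\big)+2^{-12}\,nC/q.$$
*In particular, the average latency of the proportional rule is at most*
$$780\,L^*(2^{-18}C)+\frac{C\Delta}{\lambda T}.$$

For the proportional rule, the additive traffic is less than the cost of filling every cache once from distance $\Delta$. Since the initial state is arbitrary, the theorem also applies afresh after each change of popularity.

The proof uses four lemmas. Put
$$K=C/\sigma,\qquad c=2^{-18}K,\qquad a=2^{-12}K,$$
and measure time in units of $1/(\lambda q)$. Node $x$ then admits content $k$ at a rate between $\alpha_kh_k(x)$ and $\sigma\alpha_kh_k(x)$. Let
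$$F_x=\sum_k\alpha_kh_k(x).$$
Integrals below are over time. Since $h_k$ is the distance to a set, $|h_k(x)-h_k(y)|\le d(x,y)$ at all times.

Fix an optimal plan with memory $c$ and a number $\eta>0$. A *piece* is a triple $e=(k,x,y)$ with $y\in V$ and $f_e:=f_{kxy}>0$. We call $x$ its *client* and $y$ its *supplier*. Let
$$\bar d_{ky}=\frac{\sum_x f_{kxy}\,d(x,y)}{\sum_x f_{kxy}}.$$
The *radius* $R_e$ is the least number $2^s$, $s\in\mathbb Z$, that is at least $d(x,y)+2\bar d_{ky}+\eta$. The *weight* of the piece is
$$w_e=\frac{f_e}{|B(x,2R_e)|}.$$
Informally, this is $x$'s share of the work of restoring $k$ when $k$ is missing from that ball. Define the rounded cost
$$\ell(x)=\sum_k\alpha_kf_{kx0}\,d(x,O_k)+\sum_{e=(k,x,y)}\alpha_kf_eR_e,$$
where the second sum is over pieces with client $x$.

**Lemma 1.** *We have $\sum_x\ell(x)\le6nL^*(c)+2n\eta$. The pieces with any given supplier have total weight at most $2c$.*

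The weight at a client, unlike that at a supplier, can be large. Define the *reach* $\rho(x)$ as the least power of two such that the pieces with client $x$ and radius at most $\rho(x)$ have total weight greater than $a$. Put $\rho(x)=\infty$ if there is none. Thus
$$\sum_{e:\ \text{client }x,\ R_e<\rho(x)}w_e\le a. \tag{2}$$

The next lemma is the geometric core of the proof. It makes no assumption about how fast balls grow.

**Lemma 2.** *For every function $\theta:V\to[0,\infty)$ there is a function $\theta^*:V\to[0,\infty)$, with $\sum_z\theta^*(z)\le4\sum_z\theta(z)$, that has the following property. For every $z\in V$ and $r>0$, at least $|B(z,r)|/8$ nodes $y\in B(z,42r)$ satisfy*
$$\rho(y)>r\quad\text{and}\quad\theta(y)\le4\theta^*(z).$$

We apply it to a function defined by the actual dynamics. Let
$$G_y=\sum_k\alpha_k\big(h_k(y)-42\rho(y)\big)_+,$$
with $G_y=0$ if $\rho(y)=\infty$. Let $\theta(y)$ be the least nonnegative number such that
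$$\mathbb E\int_0^\tau F_y\le\frac K4+\mathbb E\int_0^\tau\big(\theta(y)+2G_y\big) \tag{3}$$
for every initial state and every bounded stopping time $\tau$. The valid numbers form a closed set that contains $\Delta$, so $\theta(y)$ exists. Let $\theta^*$ be given by Lemma 2.

**Lemma 3.** *For every content $k$, node $z$, radius $r>0$, initial state and bounded stopping time $\tau$,*
$$\mathbb E\int_0^\tau\alpha_kh_k(z)\le42\,\alpha_kr\,\mathbb E\tau+\frac{16}{|B(z,r)|}\left(1+\frac8K\,\mathbb E\int_0^\tau\big(2\theta^*(z)+F_z\big)\right).$$

**Lemma 4.** *We have $\sum_x\theta(x)\le336\sum_x\ell(x)$, and hence $\sum_x\theta^*(x)\le1344\sum_x\ell(x)$.*

*Proof of Theorem 1.* In the new time units the horizon is $U=\lambda qT$. Put
$$\Phi=\sum_x\mathbb E\int_0^UF_x,$$
so that $\mathbb E D(T)=\Phi/q$. Split each term $\alpha_kh_k(x)$ according to the fractions in (1). For the server fraction, use $h_k(x)\le d(x,O_k)$.

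For a piece $e=(k,x,y)$, we have $h_k(x)\le R_e+h_k(y)$ and $B(y,3R_e)\supseteq B(x,2R_e)$. Lemma 3 with $z=y$ and $r=3R_e$ gives
$$f_e\,\mathbb E\int_0^U\alpha_kh_k(x)\le127\,\alpha_kf_eR_eU+16w_e\left(1+\frac8K\,\mathbb E\int_0^U\big(2\theta^*(y)+F_y\big)\right).$$
Sum over all pieces, grouping the last term by supplier. By Lemma 1,
$$\Phi\le127\,U\sum_x\ell(x)+32cn+\frac{256c}{K}\Big(2U\sum_y\theta^*(y)+\Phi\Big).$$
Since $256c/K=2^{-10}$, Lemma 4 yields
$$(1-2^{-10})\Phi\le129.625\,U\sum_x\ell(x)+2^{-13}nK.$$
Thus $\Phi\le130\,U\sum_x\ell(x)+2^{-12}nK$. Apply Lemma 1, let $\eta\to0$, and divide by $q$. ∎

Theorem 1 holds for every metric, so we may choose the metric to reflect congestion.

**Theorem 2.** *Consider any graph, resources and popularity distribution, and use the proportional rule with backlog lengths. If*
$$\lambda<\gamma^*(2^{-18}C)/800,$$
*then the backlogs are stable from every initial cache state:*
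$$\sup_{J\ge1}\frac1J\sum_{j=0}^{J-1}\sum_i\mathbb E\,Q_i(j)<\infty,$$
*where $Q_i(j)$ is the backlog at the start of epoch $j$.*

*Proof.* Condition on the past at the start of an epoch. The metric is fixed throughout the epoch, and all distances are at most $\Delta$.

The rate $800\lambda$ is feasible with memory $2^{-18}C$. Multiply the resource constraints of a feasible routing by $\pi_i$ and add them. This shows that the routing carries contents a total distance of at most one per second. In the current metric, therefore,
$$800\,\lambda nL^*(2^{-18}C)\le1.$$

The total distance travelled by our downloads during the epoch is $\sum_i\pi_iA_i$. By Theorem 1,
$$\mathbb E\sum_i\pi_iA_i\le\frac{780}{800}T_0+2^{-12}nC\Delta\le0.98\,T_0.$$
It follows that $\sum_iQ_i\,\mathbb EA_i\le0.98\,T_0\sum_i(Q_i+1)$.

The number of requests in an epoch is Poisson with fixed mean, and each uses at most $\Delta$ seconds of any resource. Hence $\mathbb EA_i^2$ is uniformly bounded. The next backlog $Q_i'$ satisfies
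$$(Q_i')^2\le Q_i^2+2Q_i(A_i-T_0)+A_i^2+T_0^2.$$
So, for a constant $M_0$ that does not depend on the state,
$$\mathbb E\sum_i(Q_i')^2-\sum_iQ_i^2\le M_0-0.04\,T_0\sum_iQ_i.$$
Taking expectations and summing over the epochs proves the claim. ∎

Finally, normalize $\Delta=1$. Call $\varphi:(0,1]\to(0,1]$ *universal* if there are constants $A,B\ge1$ such that its long-run average latency is at most $A\,L^*(C/B)$ for every network, popularity distribution and $C$.

**Theorem 3.** *An admission function $\varphi$ is universal if and only if $\varphi(h)/h$ is bounded above and bounded away from zero.*

*Proof.* Sufficiency is Theorem 1. For necessity, suppose that the condition fails. Then
$$\Lambda=\frac{\varphi(d_1)/d_1}{\varphi(d_2)/d_2}$$
can be made arbitrarily large by the choice of $d_1,d_2\in(0,1]$.

Fix $B$ and an integer $C\ge B$, and take a single node with $\lambda=1$. A special content has popularity $p$ and a server at distance $d_2$. Another $2C$ contents share the remaining popularity equally and have a server at distance $d_1$. Choose $p$ so that
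$$p\,d_2=\sqrt\Lambda\,(1-p)\,d_1.$$
Storing the special content shows that $L^*(C/B)\le(1-p)d_1$.

At least half of the ordinary contents are always absent, so they are admitted at a total rate of at least $(1-p)\varphi(d_1)/2$. Once the cache is full, the special content survives $C$ admissions on average. Its mean stay is therefore at most $2C/((1-p)\varphi(d_1))$. Its mean absence is $1/(p\varphi(d_2))$.

The ratio of these two means is at most $2C/\sqrt\Lambda$. For $\Lambda\ge4C^2$, the special content is absent at least half the time. The latency is then at least $pd_2/2\ge(\sqrt\Lambda/2)L^*(C/B)$, so no constant $A$ suffices. ∎

## V. Discussion

The first example evaluates the bounds on the grid and compares them with a timer policy from [1]. The second shows why the two main hypotheses are present.

### A. Example 1

*1) Network Model.* Take a $\sqrt n\times\sqrt n$ grid with constant link bandwidth and one server. Put $c=2^{-18}C$ and
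$$Z=\sum_k\alpha_k^{2/3},\qquad g_k=\frac{c\,\alpha_k^{2/3}}{Z},\qquad s_k=\lceil g_k^{-1/2}\rceil,\qquad L_0=\frac{Z^{3/2}}{\sqrt C}.$$
These densities follow the two-thirds law of [3], [16]. Assume that the grid is large enough that $s_k\le\sqrt n$ for all $k$.

*2) Results.* For content $k$, partition the grid into rectangles with sides between $s_k$ and $2s_k$. Each node draws equal fractions from all nodes in its rectangle, along row-then-column routes. This is a plan with memory $c$. Its latency, and its load on each link per unit request rate, are
$$O\Big(\sum_k\alpha_ks_k\Big)=O(1+L_0).$$
The proportional rule therefore has long-run latency $O(1+L_0)$ with hop counts. With backlog lengths, it sustains throughput $\Omega(1/(1+L_0))$.

Conversely, take any plan with the full memory $C$, and let $\bar g_k$ be its average storage of $k$ per node. The fraction of demand for $k$ served within distance $r$ is at most $(2r+1)^2(\bar g_k+1/n)$. Hence one plus the mean distance for $k$ is $\Omega(\min\{\bar g_k^{-1/2},\sqrt n\})$. The contents with $\bar g_k>2^{19}g_k$ account for at most half of $Z$. Summing over the others gives $1+L^*(C)=\Omega(L_0)$. Also $\gamma^*(C)=O(1/L^*(C))$, because the grid has $O(n)$ links. Thus, once $L_0$ exceeds a constant, both orders are optimal even against caches of the same size.

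Now fix $C$, let $\alpha_k\propto k^{-\beta}$ with $3/2<\beta<2$, and let $m\to\infty$ with $n\ge m^2$. Then $L_0=O(1)$, so the throughput is $\Omega(1)$.

Compare the edge-caching policy in Example 1 of [1], with the same timer rate for all contents. A node holds $k$ with probability $\alpha_kt/(1+\alpha_kt)$, where $t$ is the mean lifetime in units of $1/\lambda$. A mean occupancy of at most $C$ forces $t=O(1)$. Contents of rank above $m/2$ then travel a mean distance of $\Omega(m^{\beta/2})$, even with nearest-copy discovery. Their total popularity is $\Theta(m^{1-\beta})$, so the throughput is $O(m^{\beta/2-1})$. The proportional rule improves on this by a polynomial factor.

### B. Example 2

*1) Network Model.* The first network has one FIFO cache and a server at distance $\Delta=1$. There are $C$ contents of popularity $(1-\delta)/C$ each, and one of popularity $\delta$.

The second network has $n$ initially empty caches at mutual distance $\delta$, all at distance one from the server. One node requests $2C$ contents uniformly. The other nodes request only one further content.

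*2) Results.* In the first network, the missing content cycles through all $C+1$ contents. A cycle has $C+1$ misses and lasts $1/\delta+C^2/(1-\delta)$ requests on average. The latency is asymptotic to $(C+1)\delta$ as $\delta\to0$, while $L^*(C)\le\delta$. Theorem 1 therefore needs some extra memory.

In the second network, caches of size $C/B$ can jointly hold everything if $n\ge3B$, which gives latency at most $\delta$. If only requesters keep copies, the first node sends at least half of its requests to the server. The average latency is then at least $1/(2n)$, however small $\delta$ is. So no scheme of this kind can have the guarantee for arbitrary location-dependent popularity.

## VI. Conclusion and Future Work

With symmetric distances, equal sizes and a common Poisson request law, ordinary FIFO or random-replacement caches organize themselves into an order-optimal placement on every topology, up to a constant factor in memory. Each node needs only to find the nearest copy and admit in proportion to its distance. With backlog lengths, the same rule attains a constant fraction of the unicast throughput capacity.

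We do not know whether the memory factor can be reduced to $1+\varepsilon$, with a latency factor that depends only on $\varepsilon$. It also remains open to account for download delays in the cache dynamics and for the cost of discovery.

## Appendix

*Proof of Lemma 1.* We have $R_e\le2(d(x,y)+2\bar d_{ky}+\eta)$. By the definition of $\bar d_{ky}$,
$$\sum_xf_{kxy}R_{(k,x,y)}\le6\sum_xf_{kxy}\,d(x,y)+2\eta\sum_xf_{kxy}.$$
Multiply by $\alpha_k$, sum over $k$ and $y$, and add the server terms. This proves the first claim.

Now fix $k$ and $y$ with $f:=\sum_xf_{kxy}>0$. By Markov's inequality, clients within distance $2\bar d_{ky}$ of $y$ contribute at least $f/2$ to this sum. Each contributes at most $g_{ky}$, so
$$|B(y,2\bar d_{ky})|\ge\frac{f}{2g_{ky}}.$$
This ball lies in $B(x,2R_e)$ for every piece $e=(k,x,y)$. Hence $\sum_xw_{(k,x,y)}\le2g_{ky}$. Summing over $k$ proves the second claim. ∎

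*Proof of Lemma 2.* We construct a random walk that moves from clients to suppliers until it finds a node of large reach. We then show that the walk is short and that its endpoints are spread out.

Let $W_s(x,y)$ be the total weight of the pieces with client $x$, supplier $y$ and radius $2^s$. By (1),
$$W_s(x,y)\le\frac{c}{|B(x,2^{s+1})|},\qquad W_s(x,y)=0\ \text{ if }d(x,y)>2^s. \tag{4}$$
In particular, $W_s(x):=\sum_yW_s(x,y)\le c$. Define the matrices
$$P(x,y)=\frac2a\sum_sW_s(x,y),\qquad \Gamma=\sum_{i\ge0}P^i.$$
By Lemma 1, each column of $P$ sums to at most $4c/a=1/16$. Each column of $P^i$ therefore sums to at most $16^{-i}$, and each column of $\Gamma$ to at most $2$.

**Step 1: the walk.** Fix $r>0$, and let $2^S$ be the largest power of two not exceeding $r$. The walk stops as soon as it is at a node with reach greater than $r$.

At any other node $x$, consider the scales $s$ with $2^s\le\rho(x)$. Call $u=S-s\ge0$ the *depth* of such a scale. The weights $W_s(x)$ of these scales have a sum in $(a,a+c]$. Discard each scale with $W_s(x)<a2^{-u-2}$. This removes weight at most $a/2$, so the remaining weight lies in $(a/2,2a]$.

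The walk chooses a remaining scale $s$ and a node $y$ with probability proportional to $W_s(x,y)$, and jumps to $y$. It has three properties:

- The pair $(s,y)$ has probability at most $2W_s(x,y)/a$. Hence the transition matrix is entrywise at most $P$.
- Depth $u$ has probability either zero or at least $2^{-u-3}$.
- A jump of depth $u$ has length at most $2^{S-u}$.

Let $N$ be the number of jumps, $X_t$ the position after $t$ jumps, and $u_t$ the depth of jump $t$. For every $r$, the first property gives
$$\Pr_x(N\ge i)\le n16^{-i},\qquad \Pr_x(X_N=y)\le\Gamma(x,y). \tag{5}$$

**Step 2: the walk is short.** Put
$$M=\sup_{x,u}\ 2^{-u}\,\mathbb E_x\big[2^N;\ N\ge1,\ u_1=u\big].$$
This is finite by (5). We show that $M\le1$.

Fix a starting node $x$ and a depth $u$. Put $s=S-u$ and $B_0=B(x,2^{s+1})$. For $l\ge1$, let $\mathcal E_l$ be the event
$$N\ge l,\qquad u_1=u,\qquad u_t\ge u+t-1\quad(2\le t\le l).$$
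It is determined by the first $l$ jumps. On this event, their total length is less than $2^{s+1}$, so $X_l\in B_0$. By (4),
$$\Pr_x(\mathcal E_l)\le\frac{2c}{a|B_0|}\sum_{z\in B_0}\sum_yP^{l-1}(y,z)\le16^{-l}.$$

When $u_1=u$, take the largest $l$ for which $\mathcal E_l$ occurs. Either $N=l$, or the next jump has depth less than $u+l$. Applying the Markov property after $l$ jumps gives
$$\mathbb E_x[2^N;\,u_1=u]\le\sum_{l\ge1}2^l16^{-l}\Big(1+\sum_{v=0}^{u+l-1}M2^v\Big)\le\frac17+\frac{M2^u}{3}.$$
Hence $M\le1/7+M/3$, and so $M\le1$.

If depth $u$ is possible at $x$, it has probability at least $2^{-u-3}$. Thus $\mathbb E_x[2^N\mid u_1=u]\le2^{2u+3}$, and Jensen's inequality gives
$$\mathbb E_x[N\mid u_1=u]\le2u+3.$$
Apply this bound at the walk's first jump of depth $u$, conditioning on the time of that jump and the node from which it is made. The expected number of jumps of depth $u$ is then at most $2u+3$. Therefore
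$$\mathbb E_x\,d(x,X_N)\le r\sum_{u\ge0}(2u+3)2^{-u}=10r. \tag{6}$$

**Step 3: the function $\theta^*$.** Put $\psi(x)=\sum_y\Gamma(x,y)\theta(y)$. This does not depend on $r$, and $\sum_x\psi(x)\le2\sum_y\theta(y)$. Let $\theta^*(z)$ be the least $t\ge0$ such that
$$\big|\{x\in B(z,2r):\psi(x)\le t\}\big|\ge|B(z,r)|/2\quad\text{for all }r>0.$$

Fix $t\ge0$, and write $Y=\{x:\psi(x)\le t\}$. Each $z$ with $\theta^*(z)>t$ has a radius $r_z$ such that
$$|Y\cap B(z,2r_z)|<|B(z,r_z)|/2<|B(z,r_z)\setminus Y|.$$
Choose pairwise disjoint balls among the $B(z,r_z)$ greedily, in decreasing order of radius. The chosen balls, with their radii doubled, cover every $z$ with $\theta^*(z)>t$. Summing the displayed inequality over the chosen balls shows that at most $|V\setminus Y|$ of these nodes lie in $Y$. Consequently,
$$|\{\theta^*>t\}|\le2\,|\{\psi>t\}|.$$
Integrating over $t$ gives $\sum\theta^*\le2\sum\psi\le4\sum\theta$.

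**Step 4: counting.** Fix $z$ and $r$, and let $H$ be the set of nodes described in the lemma. Start one walk from each $x\in B(z,2r)$ with $\psi(x)\le\theta^*(z)$. There are at least $|B(z,r)|/2$ such walks.

By (6), each ends farther than $40r$ from its start with probability at most $1/4$. By (5), $\mathbb E_x\theta(X_N)\le\psi(x)\le\theta^*(z)$, so $\theta(X_N)>4\theta^*(z)$ also has probability at most $1/4$. Every endpoint has reach greater than $r$. Each walk therefore ends in $H$ with probability at least $1/2$.

By (5) and the column bound for $\Gamma$, the expected number of walks ending at any one node is at most $2$. Thus $2|H|\ge|B(z,r)|/4$. ∎

*Proof of Lemma 3.* Let $H\subseteq B(z,42r)$ be the set given by Lemma 2, so that $|H|\ge|B(z,r)|/8$. A *refill* is an admission of $k$ at a node of $H$ at a moment when, just beforehand, $h_k(z)>42r$. Let $N_H(\tau)$ count the refills up to time $\tau$.

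Every $y\in H$ has $h_k(y)\ge h_k(z)-42r$. The refill rate is therefore at least $|H|\alpha_k(h_k(z)-42r)_+$, and
$$\mathbb E\int_0^\tau\alpha_kh_k(z)\le42\,\alpha_kr\,\mathbb E\tau+\frac{\mathbb EN_H(\tau)}{|H|}. \tag{7}$$

Introduce the continuous clock
$$I(t)=\int_0^t\big(4\theta^*(z)+2F_z\big).$$
For $y\in H$ we have $d(y,z)\le42r<42\rho(y)$, so $G_y\le F_z$ at all times. Since also $\theta(y)\le4\theta^*(z)$, inequality (3) gives
$$\mathbb E\int_0^{\tau'}F_y\le K/4+\mathbb EI(\tau') \tag{8}$$
from every initial state. By monotone convergence, (8) also holds for unbounded or infinite stopping times $\tau'$.

Consider a refill at a node $y$, and follow the process until the clock has advanced by $K/4$, or forever if it never does. Call the refill *lasting* if its copy survives this whole period. By the strong Markov property and (8), the conditional expectation of $\int F_y$ over the period is at most $K/2$. The expected number of further admissions at $y$ during the period is thus at most $\sigma K/2=C/2$.

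Under FIFO, evicting the new copy requires $C$ further admissions. Under random replacement, each admission evicts it with probability at most $1/C$. In either case, conditionally on the past up to the refill, it is lasting with probability at least $1/2$.

Whether a refill occurs by time $\tau$ is determined by that same past. Summing over successive refills, $\mathbb EN_H(\tau)$ is at most twice the expected number of lasting refills up to $\tau$.

No refill occurs while a copy of $k$ remains in $H$. The clock therefore advances by at least $K/4$ between any two lasting refills. Hence
$$\mathbb EN_H(\tau)\le2+\frac{8\,\mathbb EI(\tau)}{K}.$$
Substituting this into (7) proves the lemma. ∎

*Proof of Lemma 4.* Fix a node $x$, an initial state and a bounded stopping time $\tau$. Split $F_x$ according to the plan. The server fractions are bounded by their terms in $\ell(x)$.

For a piece with $R_e\ge\rho(x)$, use
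$$h_k(x)\le42R_e+\big(h_k(x)-42\rho(x)\big)_+.$$
The second terms, weighted by $\alpha_kf_e$, sum to at most $G_x$.

For a piece with $R_e<\rho(x)$, apply Lemma 3 with $z=x$ and $r=2R_e$. These pieces have total weight at most $a$, by (2). Altogether,
$$\mathbb E\int_0^\tau F_x\le84\,\ell(x)\,\mathbb E\tau+\mathbb E\int_0^\tau G_x+16a+\frac{128a}{K}\,\mathbb E\int_0^\tau\big(2\theta^*(x)+F_x\big).$$
Here $16a=K/256$ and $128a/K=1/32$. Move the $F_x$ term to the left and use $32/31\le2$ to obtain
$$\mathbb E\int_0^\tau F_x\le\frac K{128}+\mathbb E\int_0^\tau\Big(168\,\ell(x)+\frac{\theta^*(x)}8+2G_x\Big).$$

This holds for every initial state and bounded stopping time. The minimality of $\theta(x)$ in (3) therefore gives
$$\theta(x)\le168\,\ell(x)+\theta^*(x)/8.$$
Sum over $x$ and use $\sum\theta^*\le4\sum\theta<\infty$. This yields $\sum\theta\le336\sum\ell$. ∎
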